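\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\post}{\Pi_n^{\mathrm{ABC}}}
\newcommand{\lik}{L_n^{\mathrm{ABC}}}
\newcommand{\Ez}{\mathrm E_{\beta_0,p_0}^{(n)}}
\newcommand{\Pz}{\mathrm P_{\beta_0,p_0}^{(n)}}
\newcommand{\bc}{\beta_{\mathrm c}}
\newcommand{\bid}{\beta_{\mathrm{id}}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}

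\title{On the critical intensity of approximate Bayesian computation in nonparametric decompounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) with trigonometric summaries and a square-root Gaussian series prior is known to recover the jump density of a compound Poisson law at the minimax rate when the count intensity is below $\pi/2$. We determine how far this range extends. The jump density takes values in $[m,M]$, where $0<m<1<M$, and lies in a periodic Sobolev ball of smoothness $\alpha>d/2$. The tolerance is a sufficiently large fixed multiple of the minimax rate. The critical intensity is then $\bc=4\pi/\min\{M,t_m\}\in(4,4\pi)$, where $\int_0^1\max\{m,t_m\sin2\pi x\}\,\dd x=1$. Below $\bc$, the procedure is minimax-rate optimal, even with synthetic samples of the observed size. At each intensity above $\bc$, it is inconsistent at some member of the class, provided the Sobolev radius is large enough. For intensities in $(\bc,4\pi)$, it can contract at the minimax rate around a wrong density. The summaries themselves permit minimax-rate inference up to a strictly larger intensity, which we also compute. A selection principle explains the gap. For each true density and all but countably many intensities, the posterior chooses, among the densities that the summaries cannot distinguish, those that nearly minimize an explicit combination of two R\'enyi entropies.
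\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{Approximate Bayesian computation}

Approximate Bayesian computation (ABC) conditions a prior on the event that simulated data resemble the observations; see \citet{Sisson2018}. Resemblance is usually measured through summary statistics, so the method sees a parameter only through the law of its summaries. Large-sample theory therefore assumes that the population summaries determine the parameter \citep{Frazier2018}.

This paper studies a nonparametric problem in which that assumption holds for small values of a nuisance parameter and fails for large ones. We locate the value at which ABC stops working, and we describe what the posterior does beyond it.

\subsection{Decompounding and the count intensity}

In decompounding, each of $n$ observations is the sum of a $\operatorname{Poisson}(\beta_0)$ number of independent jumps. The aim is to estimate the density $p_0$ of the jumps, which take values in $[0,1]^d$. \citet{Nguyen2026} constructs an ABC procedure from trigonometric summaries, the frequency of zero totals, and a Gaussian series prior on the square root of the density. Suppose that $m\le p_0\le M$ and that $p_0$ lies in a periodic Sobolev ball of smoothness $\alpha>d/2$. His theorems give the minimax rate $n^{-\alpha/(2\alpha+d)}$ whenever the tolerance is a sufficiently large multiple of that rate, the synthetic sample is polynomially larger than $n$, and $\beta_0$ lies in a compact subinterval of $(0,\pi/2)$.

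Larger intensities are left open there. The model itself imposes no restriction, since the law of a total determines $p_0$ at every intensity \citep{VanEs2007}. The question is how large $\beta_0$ may be for this procedure, and whether the limit is set by the summaries or by the prior.

\subsection{Main contributions}

We keep the class, prior, and summaries of \citet{Nguyen2026}, and we again take the tolerance to be a sufficiently large fixed multiple of the minimax rate. There are three main results.

First, we find the critical intensity. It is
\begin{equation}
  \bc=\frac{4\pi}{\min\{M,t_m\}},
  \qquad\text{where $t_m>0$ solves}\quad
  \int_0^1\max\{m,t_m\sin2\pi x\}\,\dd x=1.
  \label{eq:critical}
\end{equation}
This number lies in $(4,4\pi)$ and depends on neither $d$ nor $\alpha$. On compact subsets of $(0,\bc)$, the posterior and its mean attain the minimax rate, for any synthetic sample size of at least $n$ (Theorem~\ref{thm:below}). For each $\beta_0>\bc$, there is a trigonometric polynomial $p_0$ with $m<p_0<M$ such that a fixed neighborhood of $p_0$ receives exponentially small posterior mass (Theorem~\ref{thm:above}). This density belongs to the class once the Sobolev radius is large enough. If also $\beta_0<4\pi$, the posterior contracts at the minimax rate around another density. If $\beta_0>4\pi/m$, the procedure is inconsistent at every member of the class.

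Second, we show that the procedure fails before its summaries do. Put
\begin{equation}
  \bid=\max\left\{\frac4{1-m},\ \frac4{M-1},\ \frac{4\pi}{M-m}\right\},
  \label{eq:identification}
\end{equation}
which always exceeds $\bc$. Below $\bid$, the same summaries give the minimax rate if the prior is conditioned on slightly relaxed pointwise bounds. Above $\bid$, and for a large enough Sobolev radius, no function of these summaries is uniformly consistent (Theorem~\ref{thm:summaries}). For example, if $m=1/2$ and $M=2$, then $\bc=2\pi$ and $\bid=8\pi/3$.

Third, we prove the selection principle behind the failure. Call a density $q$ an \emph{alias} of $p_0$ if it produces the same population summaries at all frequencies. For each $p_0$ and all but countably many $\beta_0$, the posterior concentrates near the aliases that almost minimize
\[
  H_{d/(2\alpha+d)}(q)+\frac d{2\alpha}H_{1/2}(q),
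  \qquad H_a(q)=\frac1{1-a}\log\int q^a.
\]
The margin in ``almost'' can be made arbitrarily small by increasing the tolerance constant (Theorem~\ref{thm:selection}). The theorem allows infinitely many aliases. It also gives the leading constant in the exponent of the acceptance probability.

\subsection{Relation to the literature}

The closest work is \citet{Nguyen2026}. We use its local prior mass estimate and its minimax lower bound, and Section~\ref{sec:aliases} follows its general scheme of proof. Trigonometric summaries depend on the totals only modulo $\mathbb Z^d$, which links the problem to periodic compound Poisson processes. For these processes on the circle, \citet{NicklSohl2019} prove likelihood-based contraction and Bernstein--von Mises theorems when the expected count per observation is below $\pi$. They show that $\pi$ is sharp for identifying general L\'evy measures, and they give a nonidentifiable pair of L\'evy densities. The idea of aliasing by a sine wave comes from that example. Work on decompounding on compact groups and symmetric spaces mainly treats symmetric jump laws, for which the ambiguity does not arise \citep{Said2010,Kennerland2026}.

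An indistinguishable pair does not by itself locate $\bc$. Just above $\bc$, only one member of any such pair can lie in the target class, so one must determine which member the posterior prefers. In fixed dimension, \citet{Frazier2015} show that noninjective summaries can make ABC inconsistent, and their simulations indicate a mixture over the competing solutions. In our setting, the posterior odds between two solutions can be exponentially large.

Comparing Gaussian prior masses to obtain negative results for posteriors is a method of \citet{Castillo2008}. We need the sharp constant in a weighted small-ball probability. For a fixed weight, such asymptotics are well studied; see \citet{LifshitsNazarov2018} for periodic stationary processes and \citet{NazarovPetrova2023} for a survey. We prove a version that is uniform in the weight, using trace inequalities familiar from classical limits of quantum partition functions \citep{Simon1980}. The extremal property of the sine in Lemma~\ref{lem:sine} uses the averaging idea behind the polynomial inequality of \citet{Visser1945}.

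\subsection{Manuscript outline}

Section~\ref{sec:notation} specifies the model and the procedure. Section~\ref{sec:aliases} describes the aliases and proves contraction of the summary center at every intensity. Section~\ref{sec:selection} states the selection principle, and Section~\ref{sec:critical} derives the two thresholds. Section~\ref{sec:discussion} lists what remains open. The proofs are in the appendices.

\section{Technical preliminaries}
\label{sec:notation}

Identify $[0,1)^d$ with the torus $\mathbb T^d$. Integrals without a stated domain are over $\mathbb T^d$. For $k\in\mathbb Z^d$, put $|k|=\max_j|k_j|$, $e_k(x)=e^{2\pi\mathbf ik^\top x}$, and $\widehat f(k)=\int fe_{-k}$. Let $\mathcal V_J$ be the space of real trigonometric polynomials with frequencies $|k|\le J$, and let $\Proj_J$ be the orthogonal projection onto it. Write $f_\pm=\max\{\pm f,0\}$.

Fix $\alpha>d/2$ and put $\norm f_{\mathcal H^\alpha}^2=\sum_k(1+|k|)^{2\alpha}|\widehat f(k)|^2$. By the Cauchy--Schwarz inequality,
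\begin{equation}
  \norm{\Proj_Jf}_\infty\le(2J+1)^{d/2}\norm f_2,
  \qquad
  \norm{f-\Proj_Jf}_\infty\le CJ^{d/2-\alpha}\norm f_{\mathcal H^\alpha}.
  \label{eq:sup-bounds}
\end{equation}
Elements of $\mathcal H^\alpha$ are identified with their continuous versions. Let $\mathcal D$ be the set of square-integrable probability densities on $\mathbb T^d$. For $R>0$ and $0<m<1<M$, the target class is
\[
  \mathcal P=\mathcal P_\alpha(R,m,M)=\{p\in\mathcal D:m\le p\le M,\ \norm{p-1}_{\mathcal H^\alpha}\le R\}.
\]
The intensity ranges over $\mathcal I=[\underline\beta,\overline\beta]$, where $0<\underline\beta<\overline\beta<\infty$ are arbitrary. Set
\[
  J=\lceil n^{1/(2\alpha+d)}\rceil,\qquad K=(4J+1)^d-1,\qquad \epsilon_n=J^{-\alpha}+\sqrt{K/n}\asymp n^{-\alpha/(2\alpha+d)}.
\]
We will use the relations $n\epsilon_n^2\ge K$, $K\lesssim\epsilon_n^{-d/\alpha}\le K$, and $\sqrt K\epsilon_n\to0$.

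The observations $X_1,\ldots,X_n\in\mathbb R^d$ are independent compound Poisson totals with parameter $(\beta_0,p_0)\in\mathcal I\times\mathcal P$. Their joint law is $\Pz$, with expectation $\Ez$. Under a parameter $(\beta,p)$, a total vanishes with probability $e^{-\beta}$. On the complementary event, its reduction modulo $\mathbb Z^d$ has the subprobability density
\[
  r_{\beta,p}=e^{-\beta}\sum_{j\ge1}\frac{\beta^j}{j!}p^{*j},
  \qquad
  \widehat r_{\beta,p}(k)=F_\beta(\widehat p(k)),
  \qquad F_\beta(z)=e^{-\beta}(e^{\beta z}-1),
\]
where convolution is on the torus. Thus $\norm{r_{\beta,p}}_\infty\le\norm p_\infty$, and $r_{\beta,p}\in\mathcal V_{2J}$ whenever $p\in\mathcal V_{2J}$. Differentiation shows that
\begin{equation}
  |F_\beta(z)-F_\beta(z')|\le\beta|z-z'|,
  \qquad
  |\partial_\beta F_\beta(z)|\le(1+\beta)|z|,
  \qquad |z|,|z'|\le1.
  \label{eq:F-bounds}
\end{equation}
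We write $r_0=r_{\beta_0,p_0}$ and $\Delta=\Delta(\beta,p)=\norm{r_{\beta,p}-r_0}_2$.

The observed summary is the element
\[
  S_n(X)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i\ne0\}\sum_{|k|\le2J}e_k(\,\cdot-X_i)
\]
of $\mathcal V_{2J}$. Its mean is $\Proj_{2J}r_0$, and its constant coefficient is one minus the proportion of zero totals. The $\mathcal L^2$ distance between two such elements is therefore exactly the Euclidean summary distance of \citet{Nguyen2026}. Let $Z$ consist of $m_n$ totals simulated under $(\beta,p)$. For a tolerance constant $A>0$, the ABC likelihood is
\[
  \lik(\beta,p;X)=\mathrm P_{\beta,p}^{(m_n)}\{\norm{S_{m_n}(Z)-S_n(X)}_2\le A\epsilon_n\}.
\]
We allow any integers $m_n\ge n$. Nguyen's choice is $m_n=n(2J+1)^d$.

To define the prior, put $\sigma_k=(1+|k|)^{-2\alpha-d}$ for $k\ne0$ and $\sigma_0=0$. Let $G_J$ be the centered real Gaussian element of $\mathcal L^2$ whose covariance operator $\Sigma_J$ multiplies $e_k$ by $\sigma_k\mathbf 1\{|k|\le J\}$. Let $\Lambda$ have a compactly supported law on $(0,\infty)$, and let $\lambda_*$ be the smallest point of its support. Let $\beta$ have a density on $\mathcal I$ that is bounded above and away from zero. With $\beta$, $\Lambda$, and $G_J$ independent, $\Pi_n$ is the law of $(\beta,p)$, where
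\[
  p=T(1+\Lambda G_J),\qquad T(g)=g^2/\norm g_2^2.
\]
Every prior draw satisfies $p\in\mathcal V_{2J}$ and $\norm p_2^2\le\norm p_\infty\le K$. The ideal ABC posterior and its normalizer are
\[
  \post(B\mid X)=\frac1{D_n(X)}\int_B\lik\,\dd\Pi_n,
  \qquad D_n(X)=\int\lik\,\dd\Pi_n.
\]
If $D_n(X)=0$, the posterior is the point mass at $(\underline\beta,1)$. The procedure does not involve $R$, $m$, or $M$.

We import two facts from \citet{Nguyen2026}. The first is his Proposition~5.2, which concerns only the density prior: there is $C_*<\infty$ such that, for all large $n$,
\begin{equation}
  \inf_{p_0\in\mathcal P}\Pi_n\{\norm{p-p_0}_2\le C_*\epsilon_n\}\ge e^{-C_*K}.
  \label{eq:local-mass}
\end{equation}
The second is his Theorem~5.10, by which the minimax squared $\mathcal L^2$ risk over $\mathcal P$ is at least $c\epsilon_n^2$. Its proof fixes one intensity and does not use the bound $\pi/2$. We need it only to call $\epsilon_n$ the minimax rate.

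Constants $c,C>0$ may change between occurrences. They may depend on $d$, $\mathcal P$, $\mathcal I$, and the prior, but never on $n$.

\section{Aliases and contraction of the summary center}
\label{sec:aliases}

The first result compares the ABC likelihood with the indicator of the set $\{\Delta\le A\epsilon_n\}$. In Propositions~\ref{prop:acceptance}--\ref{prop:stability}, all constants and sample-size thresholds are uniform over $(\beta_0,p_0)\in\mathcal I\times\mathcal P$.

\begin{proposition}[Acceptance probabilities]
\label{prop:acceptance}
There are $B,c_0>0$ and events $\mathcal E_n$ with the following properties. For all fixed $A,u>0$ and all large $n$, we have $\Pz(\mathcal E_n^c)\le e^{-K}$, and on $\mathcal E_n$ every $(\beta,p)\in\mathcal I\times(\mathcal D\cap\mathcal V_{2J})$ satisfies
\begin{align}
  \lik(\beta,p;X)&\ge1/2&&\text{if }\Delta\le(A-B)\epsilon_n,\label{eq:accept-lower}\\
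  \lik(\beta,p;X)&\le e^{-c_0u^2K}&&\text{if }\Delta\ge(A+B+u)\epsilon_n.\label{eq:accept-upper}
\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:aliases}.
\end{proof}

\begin{proposition}[Contraction of the summary center]
\label{prop:center}
There are $A_0,C_D<\infty$ such that, for every $A>A_0$, some $L<\infty$ satisfies
\[
  D_n(X)\ge e^{-C_DK},\qquad\post\{\Delta>L\epsilon_n\mid X\}\le e^{-K}
\]
on $\mathcal E_n$ for all large $n$. The same holds if $\Pi_n$ is conditioned on $\{m-\delta\le p\le M+\delta\}$ for a fixed $\delta>0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:aliases}.
\end{proof}

It remains to describe the parameters with small $\Delta$. Let $\mathbb Z^d_+$ contain one member of each pair $\{k,-k\}$ with $k\ne0$. Define the additive group of integer sine polynomials by
\[
  \mathcal S=\Bigl\{s(x)=\sum_{k\in\mathbb Z^d_+}\ell_k\sin(2\pi k^\top x):\ \ell_k\in\mathbb Z,\ \text{with finitely many }\ell_k\ne0\Bigr\},
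\]
and put $s_1(x)=\sin2\pi x_1$. Each $s\in\mathcal S$ is odd, and
\begin{equation}
  \norm s_2^2=2\norm{s_-}_2^2=\frac12\sum_k\ell_k^2,
  \qquad
  \norm s_\infty\le\sum_k|\ell_k|\le2\norm s_2^2.
  \label{eq:S-facts}
\end{equation}
Throughout the rest of the paper,
\[
  t=4\pi/\beta_0.
\]

\begin{proposition}[Stability up to integer sine polynomials]
\label{prop:stability}
A parameter $(\beta,p)\in\mathcal I\times\mathcal D$ has $\Delta=0$ if and only if $\beta=\beta_0$ and $p\in p_0+t\mathcal S$. Moreover, there is $C<\infty$ such that, whenever $\Delta\le1$, some $s\in\mathcal S$ satisfies
\begin{equation}
  \norm s_2\le C,\qquad|\beta-\beta_0|+\norm{p-p_0-ts}_2\le C\Delta.
  \label{eq:stability}
\end{equation}
If in addition $p\in\mathcal V_{2J}$ and $\Delta\le a\epsilon_n$, where $a$ is fixed and $n$ is large, then
\begin{equation}
  s\in\mathcal V_{2J},\qquad\norm{p-p_0-ts}_\infty\le C(1+a)J^{d/2-\alpha}.
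  \label{eq:stability-sup}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:aliases}.
\end{proof}

The aliases of $p_0$ at intensity $\beta_0$ thus form the set
\[
  \mathcal A=\{q\in p_0+t\mathcal S:q\ge0\}.
\]
It contains $p_0$ and may be infinite. If $p_0+ts\ge0$, then $ts_-\le M$, so \eqref{eq:S-facts} shows that $\mathcal A$ is bounded in supremum norm. We call $(\beta_0,p_0)$ \emph{regular} if
\begin{equation}
  \inf_{s\in\mathcal S}\Bigl|\min_x\{p_0(x)+ts(x)\}\Bigr|>0.
  \label{eq:regular}
\end{equation}
For a regular pair, each function $p_0+ts$ is either positive by a fixed margin or negative somewhere by that margin.

\begin{proposition}[Genericity of regular pairs]
\label{prop:regular}
For every $p_0\in\mathcal P$, the pair $(\beta_0,p_0)$ is regular for all but countably many $\beta_0>0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:aliases}.
\end{proof}

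\section{Selection among aliases}
\label{sec:selection}

\subsection{Prior mass near an alias}

Fix $(\beta_0,p_0)\in\mathcal I\times\mathcal P$. Put $\gamma=d/(2\alpha+d)$ and
\begin{equation}
  W(q)=\Bigl(\int\sqrt q\Bigr)^{d/\alpha}\Bigl(\int q^\gamma\Bigr)^{1/(1-\gamma)}
  =\exp\Bigl\{H_\gamma(q)+\frac d{2\alpha}H_{1/2}(q)\Bigr\}.
  \label{eq:W}
\end{equation}
Jensen's inequality gives $W\le1$ on $\mathcal D$. Since $\int q^a\ge\norm q_\infty^{a-1}$ for $0<a<1$, the number $W_*=\inf_{q\in\mathcal A}W(q)$ is positive. Define
\[
  \omega=\frac{2^d\pi}{\sin\pi\gamma},\qquad
  \kappa_0=\frac{1-\gamma}2\,\gamma^{\gamma/(1-\gamma)}\omega^{1/(1-\gamma)},\qquad
  \kappa=\kappa_0\bigl(2\lambda_*\beta_0e^{-\beta_0}\bigr)^{d/\alpha}.
\]
Distinct aliases are at least $t/\sqrt2$ apart in $\mathcal L^2$. For each $a>0$, the sets
\[
  \mathcal B_n(q,a)=\{(\beta,p):\norm{p-q}_2\le t/4,\ \Delta\le a\epsilon_n\},\qquad q\in\mathcal A,
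\]
are therefore disjoint.

\begin{proposition}[Sharp prior mass near an alias]
\label{prop:mass}
Let $0<\delta<1$.
\begin{enumerate}[label=(\roman*)]
\item For each $\eta>0$ there is $a_0<\infty$ such that, for every fixed $a\ge a_0$ and all large $n$,
\[
  \log\Pi_n\{\mathcal B_n(q,a)\}\le-(1-\delta)\kappa W(q)(a\epsilon_n)^{-d/\alpha}
\]
simultaneously for all $q\in\mathcal A$ with $\min q\ge\eta$.
\item For each strictly positive $q\in\mathcal A$, every fixed $a\ge1$, and all large $n$,
\[
  \log\Pi_n\{\mathcal B_n(q,a)\}\ge-(1+\delta)\kappa W(q)(a\epsilon_n)^{-d/\alpha}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:selection}.
\end{proof}

The dependence on $q$ comes from the map $T$. Near $q$, a high-frequency perturbation $h$ of the Gaussian series changes the density by about $2(\int\sqrt q)\sqrt q\,h$. Prior fluctuations are damped where $q$ is small, so an uneven alias is easier to approximate than a flat one.

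\subsection{The selection principle}

\begin{theorem}[Selection among aliases]
\label{thm:selection}
Fix $(\beta_0,p_0)\in\mathcal I\times\mathcal P$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that some strictly positive $q\in\mathcal A$ has $W(q)<W(p_0)$. For every sufficiently large fixed $A$, there is $c>0$ such that, for all large $n$,
\begin{equation}
  \Ez\post\{\norm{p-p_0}_2\le\pi/\beta_0\mid X\}\le e^{-cK}.
  \label{eq:inconsistent}
\end{equation}
\item Suppose that $(\beta_0,p_0)$ is regular. Let $0<\theta<1$ and $\mathcal A_\theta=\{q\in\mathcal A:W(q)\le(1+\theta)W_*\}$. For every sufficiently large fixed $A$, there are $L,c>0$ such that, for all large $n$,
\begin{equation}
  \Ez\post\Bigl\{\inf_{q\in\mathcal A_\theta}\norm{p-q}_2>L\epsilon_n\Bigm|X\Bigr\}\le e^{-cK},
  \label{eq:selection}
\end{equation}
and, on $\mathcal E_n$,
\begin{equation}
  1-\theta\le\frac{-\log D_n(X)}{\kappa W_*(A\epsilon_n)^{-d/\alpha}}\le1+\theta.
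  \label{eq:normalizer}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:selection}.
\end{proof}

If the pair is regular, $\mathcal A$ is finite, and $W$ has a unique minimizer on $\mathcal A$, then the posterior contracts at rate $\epsilon_n$ around that minimizer. This happens whether or not the minimizer is $p_0$.

\section{The critical intensity}
\label{sec:critical}

\subsection{An extremal property of the sine}

The function $v\mapsto\int\max\{m,vs_1\}$ equals $m$ on $[0,m]$ and is continuous and strictly increasing on $[m,\infty)$. Its value at $v=1$ is less than one. For $v>0$, it lies strictly between $v/\pi$ and $m+v/\pi$, because $\int(s_1)_+=1/\pi$. Hence $t_m$ in \eqref{eq:critical} is well defined and
\[
  \max\{1,\pi(1-m)\}<t_m<\pi.
\]
Since $\bid=4\pi/\min\{\pi(1-m),\pi(M-1),M-m\}$, it follows that
\[
  4<\bc<\min\{4\pi,\bid\}.
\]
Both thresholds are determined by a single sine wave, for the following reason.

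\begin{lemma}[Minimality of the sine in convex order]
\label{lem:sine}
For every nonzero $s\in\mathcal S$ and every convex $\phi:\mathbb R\to\mathbb R$, we have $\int\phi(s)\ge\int\phi(s_1)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

\subsection{Minimax rates below the critical intensity}

\begin{theorem}[Contraction and risk below $\bc$]
\label{thm:below}
Let $\mathcal I_0$ be a compact subset of $\mathcal I\cap(0,\bc)$. For every $A>A_0$, there are $L,C<\infty$ such that, for all large $n$ and all $(\beta_0,p_0)\in\mathcal I_0\times\mathcal P$,
\begin{equation}
  \Ez\post\{\norm{p-p_0}_2>L\epsilon_n\mid X\}\le2e^{-K},
  \qquad
  \Ez\int\norm{p-p_0}_2^2\,\dd\post\le C\epsilon_n^2.
  \label{eq:minimax}
\end{equation}
In particular, the posterior mean has squared risk $O(n^{-2\alpha/(2\alpha+d)})$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:critical}.
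\end{proof}

Only the true intensity is restricted here. The prior interval $\mathcal I$ may extend beyond $\bc$.

\subsection{Inconsistency above the critical intensity}

\begin{theorem}[Failure above $\bc$]
\label{thm:above}
Let $\beta_0\in\mathcal I$ satisfy $\beta_0>\bc$.
\begin{enumerate}[label=(\alph*)]
\item There is a trigonometric polynomial $p_0\in\mathcal D$ with $m<p_0<M$ for which \eqref{eq:inconsistent} holds for every sufficiently large fixed $A$ and all large $n$. It belongs to $\mathcal P_\alpha(R,m,M)$ for all sufficiently large $R$.
\item If $\beta_0<4\pi$, then $p_0$ can be chosen so that
\[
  p_1(x)=p_0(x)+\frac{4\pi}{\beta_0}\sin2\pi x_1
\]
is a strictly positive density and, for every sufficiently large fixed $A$,
\[
  \Ez\int\norm{p-p_1}_2^2\,\dd\post=O(\epsilon_n^2).
\]
\item For every $p_0\in\mathcal P$ with $\beta_0\min p_0>4\pi$, the bound \eqref{eq:inconsistent} holds for every sufficiently large fixed $A$ and all large $n$.
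\end{enumerate}
The required size of $A$ may depend on $(\beta_0,p_0)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

Part (c) places no condition on $R$. It applies to the uniform density when $\beta_0>4\pi$, and to the whole class when $\beta_0>4\pi/m$. As $m\downarrow0$ with $M\ge\pi$, we have $\bc\downarrow4$. Thus the interval $(0,\pi/2)$ in \citet[Theorem~5.7]{Nguyen2026} can be replaced by $(0,4)$ for all $(R,m,M)$ at once, and the endpoint $4$ cannot be increased.

\subsection{The limit of the summaries}

\begin{theorem}[Threshold for the periodic summaries]
\label{thm:summaries}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\mathcal I_0$ be a compact subset of $\mathcal I\cap(0,\bid)$. For every sufficiently small $\delta>0$, the conclusions of Theorem~\ref{thm:below} hold on $\mathcal I_0\times\mathcal P$ when $\Pi_n$ is conditioned on $\{m-\delta\le p\le M+\delta\}$.
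\item Let $\beta_0>\bid$ and let $R$ be sufficiently large. For every $n$, each estimator $\widetilde p_n$ that depends on the totals only modulo $\mathbb Z^d$ satisfies
\[
  \sup_{p_0\in\mathcal P}\Ez\norm{\widetilde p_n-p_0}_2^2\ge2\pi^2/\beta_0^2.
\]
This includes every function of $S_n(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

On the interval $(\bc,\bid)$, the summaries therefore carry enough information for minimax-rate estimation over $\mathcal P$. The failure in Theorem~\ref{thm:above} arises there because the prior prefers an alias outside $\mathcal P$.

\subsection{Monte Carlo estimators}

Rejection ABC makes $N_n$ independent prior draws and returns the empirical law of those accepted. If none is accepted, it returns the point mass at $(\underline\beta,1)$.

\begin{corollary}[Rejection ABC]
\label{cor:mc}
Suppose that $N_n\ge Ke^{C_DK}$, with $C_D$ as in Proposition~\ref{prop:center}. The bounds on expected posterior masses and second moments in Theorems~\ref{thm:selection}, \ref{thm:below}, \ref{thm:above}, and~\ref{thm:summaries}(a) then hold for the empirical posterior, after a change of constants. The expectations include the Monte Carlo randomness.
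\end{corollary}

\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The example in Theorem~\ref{thm:above}(b) would be hard to detect from ABC output. The posterior concentrates around one density, at the expected rate, and the summaries simulated from that density have exactly the law of the observed ones at equal sample size. A check must use other features of the data, such as the totals before reduction modulo $\mathbb Z^d$. Theorem~\ref{thm:summaries} also shows that injectivity of the population summaries on the target class does not ensure consistency when the prior has larger support.

Several cases remain open. We do not treat $\beta_0=\bc$ or $\beta_0=\bid$. The counterexamples near these values may need a large Sobolev radius. For a fixed small radius, we show only that the onset of failure lies in $[\bc,4\pi]$. The selection principle assumes a large tolerance constant, as do the positive results of \citet{Nguyen2026}. For smaller constants, the sampling noise in $S_n(X)$ is comparable to the tolerance and may change the criterion $W$.

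Finally, $W$ is specific to the square-root prior, whereas $\bid$ depends only on the summaries and the class. It would be useful to know the selection criterion for other priors, and for the likelihood-based posterior in the periodic model of \citet{NicklSohl2019}.

\appendix

\section{Auxiliary results}
\label{app:auxiliary}

We use Bernstein's inequality in the following form. If $V_1,\ldots,V_n$ are iid with $|V_1|\le b$ and $\mathrm EV_1^2\le v$, then, for $y>0$,
\begin{equation}
  \mathrm P\Bigl\{\frac1n\sum_{i=1}^nV_i-\mathrm EV_1\ge y\Bigr\}\le\exp\Bigl\{-\frac{ny^2}{2v+2by}\Bigr\}.
  \label{eq:bernstein}
\end{equation}

\begin{lemma}[Shifts of symmetric sets]
\label{lem:gaussian}
Let $Y$ be a centered Gaussian element of a separable Hilbert space, with Cameron--Martin space $\mathbb H$. Let $\mathcal C$ be closed, convex, and symmetric. For every vector $y$ and every $f\in\mathbb H$,
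\[
  \mathrm P(Y\in y+\mathcal C)\le\mathrm P(Y\in\mathcal C),
  \qquad
  \mathrm P(Y\in f+\mathcal C)\ge e^{-\norm f_{\mathbb H}^2/2}\,\mathrm P(Y\in\mathcal C).
\]
\end{lemma}

\begin{proof}
These are Anderson's inequality and the Cameron--Martin lower bound; see \citet[Sections~2.4 and~2.6]{GineNickl2016}.
\end{proof}

\begin{lemma}[Trace and compression inequalities]
\label{lem:trace}
Hermitian matrices $U,V$ satisfy $\tr e^{U+V}\le\tr(e^Ue^V)$. If $U$ is a bounded, positive, invertible operator on a Hilbert space and $P$ is an orthogonal projection, then $P(\log U)P\le\log(PUP)$ as operators on the range of $P$.
\end{lemma}

\begin{proof}
These are the Golden--Thompson inequality \citep[Chapter~IX]{Bhatia1997} and Jensen's operator inequality for the operator concave function $\log$ \citep{HansenPedersen2003}.
\end{proof}

\begin{theorem}[de Bruijn's Tauberian theorem]
\label{thm:tauberian}
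Let $Y\ge0$, $b>0$, and $0<\gamma<1$. If $-\log\mathrm Ee^{-uY}\sim bu^\gamma$ as $u\to\infty$, then, as $y\downarrow0$,
\[
  -\log\mathrm P(Y\le y)\sim(1-\gamma)\gamma^{\gamma/(1-\gamma)}b^{1/(1-\gamma)}y^{-\gamma/(1-\gamma)}.
\]
\end{theorem}

\begin{proof}
See \citet[Theorem~4.12.9]{Bingham1987}.
\end{proof}

In the next lemma, $J$ is a free integer parameter. For a weight $w>0$, put $I_w=\int w^{2\gamma}$ and $\mathfrak c(w)=\kappa_0I_w^{1/(1-\gamma)}$. Since $2\gamma/(1-\gamma)=d/\alpha$, we have $\mathfrak c(\lambda w)=\lambda^{d/\alpha}\mathfrak c(w)$.

\begin{lemma}[Weighted small balls]
\label{lem:small-ball}
Let $0<\delta<1$.
\begin{enumerate}[label=(\roman*)]
\item Given $0<w_-<w_+<\infty$, there is $a_0<\infty$ such that
\[
  \log\mathrm P(\norm{wG_J}_2\le\tau)\le-(1-\delta)\mathfrak c(w)\tau^{-d/\alpha}
\]
whenever $a_0J^{-\alpha}\le\tau\le1/a_0$ and $w$ is measurable with values in $[w_-,w_+]$.
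\item If $w$ is continuous and strictly positive, then, for all sufficiently small $\tau$ and all $J$,
\[
  \log\mathrm P(\norm{wG_J}_2\le\tau)\ge-(1+\delta)\mathfrak c(w)\tau^{-d/\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $w$ as a multiplication operator. For $J\le\infty$ and $u>0$, we have $\mathrm Ee^{-u\norm{wG_J}_2^2/2}=e^{-\Phi_J(u)/2}$, where
\[
  \Phi_J(u)=\log\det(I+uw\Sigma_Jw)=\log\det(I+u\Sigma_J^{1/2}w^2\Sigma_J^{1/2}).
\]
The determinants may be computed on complex $\mathcal L^2$. Put $\varphi_J(y)=\sum_{|k|\le J}\log(1+y\sigma_k)$. As $y\to\infty$ and $Jy^{-\gamma/d}\to\infty$, Riemann sums with mesh $y^{-\gamma/d}$ give
\begin{equation}
  y^{-\gamma}\varphi_J(y)\to\int_{\mathbb R^d}\log\bigl(1+\norm\xi_\infty^{-2\alpha-d}\bigr)\,\dd\xi
  =2^d\int_0^\infty\log(1+v^{-1/\gamma})\,\dd v=\omega.
  \label{eq:riemann}
\end{equation}
Dominated convergence applies because, on the cell $y^{-\gamma/d}(k+[0,1)^d)$, the $k$th summand is at most the integrand.

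\emph{Step 1: a lower bound for the determinant.} Let $J<\infty$, and let $P$ project onto the span of $\{e_k:0<|k|\le J\}$. On this space, let $U$ be diagonal with entries $u_k=1/(u\sigma_k)$, and let $V=Pw^2P$. Then $\Phi_J(u)=\tr\log(U+V)-\tr\log U$. For $z>0$, the Golden--Thompson inequality gives
\[
  \tr e^{-z(U+V)}\le\sum_k\langle e_k,e^{-z(u_k+V)}e_k\rangle.
\]
Insert this in the identity $\log x=\int_0^\infty(e^{-z}-e^{-zx})z^{-1}\,\dd z$, and then apply the compression inequality:
\[
  \tr\log(U+V)\ge\sum_k\langle e_k,\log(u_k+V)e_k\rangle\ge\sum_k\langle e_k,\log(u_k+w^2)e_k\rangle.
\]
Since $|e_k|=1$, we conclude that
\begin{equation}
  \Phi_J(u)\ge\int\varphi_J(uw^2).
  \label{eq:determinant-lower}
\end{equation}
By monotonicity in $J$, this also holds for $J=\infty$.

\emph{Step 2: proof of (i).} Take $u=(\gamma\omega I_w\tau^{-2})^{1/(1-\gamma)}$, so that $u\tau^2=\gamma\omega I_wu^\gamma$. Uniformly in $w$ and $x$, we have $(uw(x)^2)^{\gamma/d}\asymp\tau^{-1/\alpha}$. Hence \eqref{eq:riemann} applies uniformly with $y=uw(x)^2$ as $a_0\to\infty$. Markov's inequality and \eqref{eq:determinant-lower} give
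\[
  \log\mathrm P(\norm{wG_J}_2\le\tau)\le\frac{u\tau^2}2-\{1+o(1)\}\frac{\omega I_wu^\gamma}2=-\{1+o(1)\}\mathfrak c(w)\tau^{-d/\alpha}.
\]

\emph{Step 3: proof of (ii).} Fix an integer $N$ and partition $\mathbb Z^d$ into cubes $Q$ of side $N$. Let $\overline\Sigma$ multiply each $e_k$, $k\in Q$, by $\overline\sigma_Q=\max_{l\in Q}\sigma_l$. The functions
\[
  \psi_{Q,j}=N^{-d/2}\sum_{k\in Q}e_k(\,\cdot-j/N),\qquad j\in\{0,\ldots,N-1\}^d,
\]
form an orthonormal basis of eigenvectors of $\overline\Sigma$. Each $|\psi_{Q,j}|^2$ is the product Fej\'er kernel centered at $j/N$. Thus $\langle\psi_{Q,j},w^2\psi_{Q,j}\rangle=v_N(j/N)$, where the Fej\'er means $v_N$ converge uniformly to $w^2$. Use $w\Sigma_\infty w\le w\overline\Sigma w$, and apply the scalar Jensen inequality to each diagonal entry of $\log(I+u\overline\Sigma^{1/2}w^2\overline\Sigma^{1/2})$ in this basis. This yields
\[
  \Phi_\infty(u)\le\sum_j\sum_Q\log\{1+u\overline\sigma_Qv_N(j/N)\}.
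\]
The ratios $\overline\sigma_Q/\sigma_k$, $k\in Q$, tend to one as $Q$ moves to infinity, and finitely many cubes contribute only $O(\log u)$. So \eqref{eq:riemann} gives
\[
  \limsup_{u\to\infty}u^{-\gamma}\Phi_\infty(u)\le\omega N^{-d}\sum_jv_N(j/N)^\gamma.
\]
The right side tends to $\omega I_w$ as $N\to\infty$. Together with \eqref{eq:determinant-lower}, this proves $\Phi_\infty(u)\sim\omega I_wu^\gamma$. Theorem~\ref{thm:tauberian}, with $Y=\norm{wG_\infty}_2^2/2$, $b=\omega I_w/2$, and $y=\tau^2/2$, now gives
\[
  -\log\mathrm P(\norm{wG_\infty}_2\le\tau)\sim\mathfrak c(w)\tau^{-d/\alpha}.
\]
Finally, $G_\infty$ is the sum of $G_J$ and an independent remainder. Anderson's inequality therefore gives $\mathrm P(\norm{wG_J}_2\le\tau)\ge\mathrm P(\norm{wG_\infty}_2\le\tau)$.
\end{proof}

\section{Proofs for the aliases and the summary center}
\label{app:aliases}

\begin{proof}[Proof of Proposition~\ref{prop:acceptance}]
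Put $\overline r=\Proj_{2J}r_0$. By \eqref{eq:F-bounds}, $|\widehat r_0(k)|\le\overline\beta|\widehat p_0(k)|$. Hence $\norm{r_0-\overline r}_2\le\overline\beta R\epsilon_n$ and $\norm{\overline r}_\infty\le C_1$ for a constant $C_1$.

For $h\in\mathcal V_{2J}$ with $\norm h_2=1$, the quantity $\langle S_n(X),h\rangle$ is the average of the variables $\mathbf 1\{X_i\ne0\}h(X_i)$. These are bounded by $\sqrt{K+1}$ and have second moment $\int h^2r_0\le M$. Apply \eqref{eq:bernstein} with $y=B_1\epsilon_n/2$ on a $1/2$-net of the unit sphere with at most $5^{K+1}$ points. Since $\sqrt K\epsilon_n\to0$, the event $\mathcal E_n=\{\norm{S_n(X)-\overline r}_2\le B_1\epsilon_n\}$ satisfies
\[
  \Pz(\mathcal E_n^c)\le5^{K+1}\exp\{-B_1^2K/(8M+4)\}\le e^{-K}
\]
for a large fixed $B_1$ and all large $n$. Set $B=B_1+\overline\beta R+2$.

Let $p\in\mathcal D\cap\mathcal V_{2J}$. Then $r=r_{\beta,p}$ lies in $\mathcal V_{2J}$ and is the mean of $S_{m_n}(Z)$. The number $\Delta'=\norm{r-\overline r}_2$ satisfies $\Delta-\overline\beta R\epsilon_n\le\Delta'\le\Delta$. Also,
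\[
  \mathrm E\norm{S_{m_n}(Z)-r}_2^2\le(K+1)/m_n\le2\epsilon_n^2.
\]
So $\norm{S_{m_n}(Z)-r}_2\le2\epsilon_n$ with probability at least $1/2$, and the triangle inequality gives \eqref{eq:accept-lower}.

Now suppose that $\Delta\ge(A+B+u)\epsilon_n$. Put $h=(r-\overline r)/\Delta'$ and $y=\Delta'-(A+B_1)\epsilon_n\ge u\epsilon_n$. On $\mathcal E_n$, acceptance forces $\langle r-S_{m_n}(Z),h\rangle\ge y$. For large $n$, \eqref{eq:sup-bounds} bounds the relevant second moment by
\[
  \int h^2r\le\norm r_\infty\le C_1+\sqrt{K+1}\,\Delta'\le C_1+1+\sqrt{K+1}\,y.
\]
By \eqref{eq:bernstein} and $m_n\ge n$,
\[
  \lik(\beta,p;X)\le\exp\Bigl\{-\frac{ny^2}{2C_1+2+4\sqrt{K+1}\,y}\Bigr\}.
\]
The right side decreases in $y$. Evaluating it at $y=u\epsilon_n$ proves \eqref{eq:accept-upper} for large $n$, with $c_0=1/(2C_1+3)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:center}]
Consider the parameters with $|\beta-\beta_0|\le\epsilon_n$ and $\norm{p-p_0}_2\le C_*\epsilon_n$. By \eqref{eq:local-mass}, they have prior mass at least $c\epsilon_ne^{-C_*K}$. By \eqref{eq:F-bounds} and Parseval's identity, they satisfy
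\[
  \Delta\le\overline\beta\norm{p-p_0}_2+(1+\overline\beta)\norm{p_0}_2|\beta-\beta_0|\le C_2\epsilon_n.
\]
For $A>A_0=B+C_2$, \eqref{eq:accept-lower} gives $D_n(X)\ge e^{-C_DK}$ on $\mathcal E_n$, with $C_D=C_*+1$. Choose $u$ with $c_0u^2\ge C_D+1$ and put $L=A+B+u$. The posterior bound then follows from \eqref{eq:accept-upper}.

By \eqref{eq:sup-bounds}, prior draws in this local set satisfy $\norm{p-p_0}_\infty\le CJ^{d/2-\alpha}$. For large $n$, they therefore obey $m-\delta\le p\le M+\delta$. Conditioning on these bounds can only increase the mass of the local set, so the same proof applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
The Fourier coefficients of $ts$, for $s\in\mathcal S$, lie in $(2\pi\mathbf i/\beta_0)\mathbb Z$. These numbers are periods of $F_{\beta_0}$, so $\Delta(\beta_0,p_0+ts)=0$. The converse will follow from \eqref{eq:stability}.

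The zero frequency gives $|e^{-\beta}-e^{-\beta_0}|\le\Delta$, and so $|\beta-\beta_0|\le e^{\overline\beta}\Delta$. By \eqref{eq:F-bounds}, it follows that $\norm{r_{\beta,p}-r_{\beta,p_0}}_2\le C\Delta$. For $|z|,|z'|\le1$, write $\beta(z-z')=x+\mathbf iy$. Then
\[
  |e^{\beta z}-e^{\beta z'}|^2=4e^{\beta\operatorname{Re}(z+z')}\{\sinh^2(x/2)+\sin^2(y/2)\}
  \ge\frac4{\pi^2}e^{-2\beta}\{x^2+\operatorname{dist}(y,2\pi\mathbb Z)^2\}.
\]
Consequently,
\[
  \sum_k\operatorname{dist}\bigl(\widehat p(k)-\widehat p_0(k),(2\pi\mathbf i/\beta)\mathbb Z\bigr)^2\le C\Delta^2.
\]
For $k\in\mathbb Z^d_+$, let $-2\pi\mathbf i\ell_k/\beta$ be a nearest point of this lattice. Only finitely many $\ell_k$ are nonzero, because Fourier coefficients tend to zero. Let $s\in\mathcal S$ have these coefficients. Since $p-p_0$ is real with mean zero, the function $f=p-p_0-(4\pi/\beta)s$ satisfies $\norm f_2\le C\Delta$.

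From $p\ge0$ we obtain $(4\pi/\beta)s_-\le p_0+|f|$. When $\Delta\le1$, \eqref{eq:S-facts} therefore gives $\norm s_2\le C$. Replacing $4\pi/\beta$ by $t$ changes $f$ by at most $C|\beta-\beta_0|\norm s_2\le C\Delta$ in $\mathcal L^2$. This proves \eqref{eq:stability}.

Suppose also that $p\in\mathcal V_{2J}$ and $\Delta\le a\epsilon_n$. For $|k|>2J$ and large $n$,
\[
  t|\ell_k|/2\le|\widehat p_0(k)|+Ca\epsilon_n\le(R+Ca)\epsilon_n<t/2.
\]
Hence $s\in\mathcal V_{2J}$, and
\[
  p-p_0-ts=\Proj_{2J}(p-p_0-ts)-(p_0-\Proj_{2J}p_0).
\]
The two bounds in \eqref{eq:sup-bounds} now give \eqref{eq:stability-sup}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
For $N\ge1$, consider the continuous function
\[
  f_N(x,y)=-\frac1{p_0(x)}\sum_{j=1}^N\sin2\pi y_j,\qquad(x,y)\in\mathbb T^d\times\mathbb T^N.
\]
Let $\mathcal Z_N$ be the set of values $\max_Hf_N$, as $H$ ranges over the closed subgroups of $\mathbb T^{d+N}$. By duality, these subgroups correspond to the subgroups of $\mathbb Z^{d+N}$, of which there are countably many. They also form a compact set in the Hausdorff metric, since a Hausdorff limit of closed subgroups is a closed subgroup. The map $H\mapsto\max_Hf_N$ is continuous. Thus $\mathcal Z_N$ is countable and compact. We show that the pair is regular whenever $1/t\notin\bigcup_N\mathcal Z_N$.

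Take $N\ge2(M+1)^2/t^2$. If $\sum_k|\ell_k|>N$, then $t\norm s_2\ge M+1$ by \eqref{eq:S-facts}. Since $s$ is odd, $\min(p_0+ts)\le M-t\norm s_\infty\le-1$.

Otherwise $s(x)=\sum_{j=1}^N\sin(2\pi k_j^\top x)$ for some $k_1,\ldots,k_N\in\mathbb Z^d$, where zeros and repetitions are allowed. Taking $H=\{(x,k_1^\top x,\ldots,k_N^\top x):x\in\mathbb T^d\}$ shows that $\max(-s/p_0)\in\mathcal Z_N$. Hence
\[
  |\min(1+ts/p_0)|\ge t\operatorname{dist}(1/t,\mathcal Z_N)>0.
\]
As $p_0\ge m$, we get $|\min(p_0+ts)|\ge mt\operatorname{dist}(1/t,\mathcal Z_N)$, which proves \eqref{eq:regular}.
\end{proof}

\section{Proofs for the selection principle}
\label{app:selection}

For $q\in\mathcal A$, put
\[
  c_q=\int\sqrt q,\qquad g_q=\sqrt q/c_q,\qquad\rho=\beta_0e^{-\beta_0},\qquad w_q=2\rho c_q\sqrt q.
\]
Then $c_q\le1$, $\int g_q=1$, $T(g_q)=q$, and
\begin{equation}
  \mathfrak c(\lambda_*w_q)=\kappa W(q).
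  \label{eq:constant}
\end{equation}

\begin{lemma}[Linearization at an alias]
\label{lem:linear}
There are $C<\infty$ and bounded linear maps $\mathcal K_q:\mathbb R\times\mathcal L^2\to\mathcal L^2$, $q\in\mathcal A$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\beta=\beta_0+b\in\mathcal I$, $\norm h_\infty\le1/2$, and $p=T(g_q+h)$, then $\norm{p-q}_2\le C\norm h_2$ and
\[
  \norm{r_{\beta,p}-r_0-w_qh-\mathcal K_q(b,h)}_2\le C(|b|+\norm h_\infty)(|b|+\norm h_2).
\]
\item For each $\zeta>0$, the set $\{\mathcal K_q(b,h):|b|+\norm h_2\le1\}$ is covered by finitely many balls of radius $\zeta$, and their number can be chosen independently of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
  p=\frac{q+2c_q\sqrt q\,h+c_q^2h^2}{1+2c_q\langle\sqrt q,h\rangle+c_q^2\norm h_2^2}.
\]
The denominator is at least $1/4$, and $\mathcal A$ is uniformly bounded. Hence
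\[
  \norm{p-q-\mathcal T_qh}_2\le C\norm h_\infty\norm h_2,
  \qquad
  \mathcal T_qh=2c_q\sqrt q\,h-2c_q\langle\sqrt q,h\rangle q.
\]
The operators $\mathcal T_q$ are uniformly bounded, so $\norm{p-q}_2\le C\norm h_2$.

The function $F$ is smooth, and $F_\beta(0)=0$ for all $\beta$. For $|z|,|z_0|\le1$, Taylor's formula therefore gives
\[
  F_\beta(z)-F_{\beta_0}(z_0)=\rho e^{\beta_0z_0}(z-z_0)+b\,\partial_\beta F_{\beta_0}(z_0)+O\bigl(|z-z_0|^2+|b||z-z_0|+b^2|z_0|\bigr).
\]
Take $z=\widehat p(k)$ and $z_0=\widehat q(k)$. The remainders have $\ell^2$ norm at most $C(|b|+\norm h_2)^2$. Since $q$ is an alias, $F_{\beta_0}(\widehat q(k))=\widehat r_0(k)$ and $e^{\beta_0\widehat q(k)}=e^{\beta_0\widehat p_0(k)}$.

Let $\mathcal M$ be the Fourier multiplier with symbol $\rho(e^{\beta_0\widehat p_0(k)}-1)$. It does not depend on $q$, and it is compact because its symbol tends to zero. Let $v_q$ have Fourier coefficients $\partial_\beta F_{\beta_0}(\widehat q(k))$. By \eqref{eq:F-bounds}, $\norm{v_q}_2\le C$. Then (i) holds with
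\[
  \mathcal K_q(b,h)=bv_q-2\rho c_q\langle\sqrt q,h\rangle q+\mathcal M\mathcal T_qh.
\]
The set in (ii) lies in the sum of two segments of uniformly bounded length and the image under $\mathcal M$ of a fixed ball. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Put $\tau=a\epsilon_n$ and $b=\beta-\beta_0$. Fix $\zeta\in(0,1/4)$, to be chosen small in terms of $\delta$. In this proof, $o(\cdot)$ refers to $n\to\infty$ with $a$ and $\zeta$ fixed.

(i) All estimates in this part are uniform over $q\in\mathcal A$ with $\min q\ge\eta$. Let $(\beta,p)\in\mathcal B_n(q,a)$ be a prior draw, with $p=T(g)$ and $g=1+\Lambda G_J$. Take $s$ from Proposition~\ref{prop:stability}. For large $n$,
\[
  \norm{p_0+ts-q}_2\le t/4+C\tau<t/\sqrt2,
\]
so $p_0+ts=q$. Thus $|b|+\norm{p-q}_2\le C\tau$ and $\norm{p-q}_\infty=o(1)$.

In particular $p\ge\eta/2$, so $g$ has no zeros. The torus is connected and $\int g=1$, so $g>0$ and $g=\sqrt p/\int\sqrt p$. Since $|\sqrt p-\sqrt q|\le|p-q|/\sqrt\eta$, the function $h=g-g_q$ satisfies $\norm h_2\le C\tau$ and $\norm h_\infty=o(1)$. Lemma~\ref{lem:linear}(i) gives
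\[
  \norm{w_qh+\mathcal K_q(b,h)}_2\le(1+\zeta)\tau
\]
for large $n$. By Lemma~\ref{lem:linear}(ii), $\mathcal K_q(b,h)$ is within $\zeta\tau$ of one of $N$ deterministic points $y_1,\ldots,y_N$. The points depend on $q$ and $n$, but $N$ does not. Therefore
\begin{align*}
  \Pi_n\{\mathcal B_n(q,a)\}
  &\le\sum_{j=1}^N\mathrm P\bigl\{\norm{\Lambda w_qG_J+w_q(1-g_q)+y_j}_2\le(1+2\zeta)\tau\bigr\}\\
  &\le N\,\mathrm P\bigl\{\norm{\lambda_*w_qG_J}_2\le(1+2\zeta)\tau\bigr\}.
\end{align*}
The second line uses Anderson's inequality conditionally on $\Lambda$, and then $\Lambda\ge\lambda_*$. The weights $\lambda_*w_q$ lie between two positive constants, and $\tau\ge aJ^{-\alpha}$. For large $a$, Lemma~\ref{lem:small-ball}(i) and \eqref{eq:constant} give
\[
  \log\Pi_n\{\mathcal B_n(q,a)\}\le\log N-(1-\zeta)(1+2\zeta)^{-d/\alpha}\kappa W(q)\tau^{-d/\alpha}.
\]
Since $W(q)\ge W_*>0$, this proves (i) when $\zeta$ is small.

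(ii) The function $q$ lies in $\mathcal H^\alpha$ and is strictly positive. For $\alpha>d/2$, composition with a function that is smooth near the range preserves $\mathcal H^\alpha$ \citep[Section~5.3]{RunstSickel1996}. Hence $g_q\in\mathcal H^\alpha$. Put $J'=\lfloor\tau^{-1/\alpha}\rfloor\le J$ and $f=\Proj_{J'}g_q-1$. Dominated convergence in the series defining $\norm{g_q}_{\mathcal H^\alpha}$ gives
\begin{equation}
  \norm{1+f-g_q}_2=o(\tau),
  \qquad
  \sum_{0<|k|\le J'}\frac{|\widehat f(k)|^2}{\sigma_k}=o(J'^d)=o(\tau^{-d/\alpha}).
  \label{eq:shift}
\end{equation}
Also $\norm{1+f-g_q}_\infty=o(1)$ by \eqref{eq:sup-bounds}.

Condition on $\Lambda=\lambda\in[\lambda_*,(1+\zeta)\lambda_*]$, an interval of positive prior probability. Put $Y=\lambda G_J$ and
\[
  \mathcal C=\{y\in\mathcal V_J:\norm{w_qy}_2\le(1-2\zeta)\tau,\ \norm{\mathcal K_q(0,y)}_2\le\zeta\tau\}.
\]
The first constraint implies $\norm y_2\le C\tau$. Under this constraint, $\mathcal K_q(0,y)$ is within $\zeta\tau$ of one of $N$ deterministic points $y_j$, with $N$ independent of $n$. Anderson's inequality for the Gaussian pair $(w_qY,\mathcal K_q(0,Y))$ gives
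\begin{align*}
  \mathrm P\{\norm{w_qY}_2\le(1-2\zeta)\tau\}
  &\le\sum_{j=1}^N\mathrm P\{\norm{w_qY}_2\le(1-2\zeta)\tau,\ \norm{\mathcal K_q(0,Y)-y_j}_2\le\zeta\tau\}\\
  &\le N\,\mathrm P(Y\in\mathcal C).
\end{align*}
Combine this with the Cameron--Martin bound, \eqref{eq:shift}, Lemma~\ref{lem:small-ball}(ii), and \eqref{eq:constant}. Uniformly in $\lambda$, we obtain
\begin{equation}
  \log\mathrm P(Y\in f+\mathcal C)\ge-\Bigl\{(1+\zeta)\Bigl(\frac{1+\zeta}{1-2\zeta}\Bigr)^{d/\alpha}\kappa W(q)+o(1)\Bigr\}\tau^{-d/\alpha}.
  \label{eq:shifted-mass}
\end{equation}

Suppose that $Y\in f+\mathcal C$ and $|b|\le\tau^2$. The latter event is independent of $Y$ and has probability at least $c\tau^2$. Write
\[
  h=1+Y-g_q=(Y-f)+(1+f-g_q).
\]
Then $\norm h_2\le C\tau$, and $\norm h_\infty=o(1)$ because $\sqrt K\tau\to0$. Lemma~\ref{lem:linear}(i) and \eqref{eq:shift} give $\norm{p-q}_2\le C\tau$ and $\Delta\le(1-\zeta)\tau+o(\tau)$. Thus $(\beta,p)\in\mathcal B_n(q,a)$ for large $n$. Integrating \eqref{eq:shifted-mass} over $\lambda$ and $b$ proves (ii) when $\zeta$ is small.
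\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Put $a_-=A-B$, $a_+=A+B+1$, and $x_n=\kappa(A\epsilon_n)^{-d/\alpha}$. For fixed $A$, we have $x_n\asymp K$. Fix $\delta\in(0,1/10)$, $\eta>0$, and a strictly positive alias $q^\circ$. Since $a_\pm/A\to1$ as $A\to\infty$, Propositions~\ref{prop:acceptance} and~\ref{prop:mass} give the following bounds for every sufficiently large fixed $A$, on $\mathcal E_n$ and for all large $n$:
\begin{align}
  D_n(X)\ge\tfrac12\Pi_n\{\mathcal B_n(q^\circ,a_-)\}&\ge e^{-(1+3\delta)W(q^\circ)x_n},\label{eq:sel-1}\\
  \int_{\mathcal B_n(q,a_+)}\lik\,\dd\Pi_n&\le e^{-(1-2\delta)W(q)x_n}\qquad(q\in\mathcal A,\ \min q\ge\eta),\label{eq:sel-2}\\
  \int_{\{\Delta>a_+\epsilon_n\}}\lik\,\dd\Pi_n\le e^{-c_0K}&\le e^{-2x_n}.\label{eq:sel-3}
\end{align}
The last inequality holds once $c_0A^{d/\alpha}\ge2\kappa$, because $\epsilon_n^{-d/\alpha}\le K$.

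(a) Take $q^\circ=q$ and $\eta=m$, and choose $\delta$ with $(1+3\delta)W(q)<(1-2\delta)W(p_0)$. Since $t/4=\pi/\beta_0$, the set in \eqref{eq:inconsistent} is contained in $\mathcal B_n(p_0,a_+)\cup\{\Delta>a_+\epsilon_n\}$. Divide \eqref{eq:sel-2} and \eqref{eq:sel-3} by \eqref{eq:sel-1}, recall that $W\le1$, and add $\Pz(\mathcal E_n^c)$.

(b) Let $\eta$ be the infimum in \eqref{eq:regular}, so that every alias is at least $\eta$. Consider a prior draw with $\Delta\le a_+\epsilon_n$, and take $s$ from Proposition~\ref{prop:stability}. By \eqref{eq:stability-sup} and $p\ge0$, we have $\min(p_0+ts)>-\eta$ for large $n$. Regularity then forces $q=p_0+ts\in\mathcal A$. Moreover, $\norm{p-q}_2\le L\epsilon_n$ with $L=Ca_+$, and $(\beta,p)\in\mathcal B_n(q,a_+)$.

The polynomial $s$ lies in $\mathcal V_{2J}$ and has $\norm s_2\le C$. By \eqref{eq:S-facts}, it is a sum of at most $N=\lceil2C^2\rceil$ sines with frequencies $|k|\le2J$. So at most $(K+1)^N$ aliases occur in this way. Choose $q^\circ$ with $W(q^\circ)\le(1+\delta)W_*$. Then \eqref{eq:sel-1}--\eqref{eq:sel-3} give
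\[
  e^{-(1+3\delta)(1+\delta)W_*x_n}\le D_n(X)\le(K+1)^Ne^{-(1-2\delta)W_*x_n}+e^{-2x_n}.
\]
For small $\delta$, this proves \eqref{eq:normalizer}.

If the draw also lies in the set in \eqref{eq:selection}, then its alias $q$ is outside $\mathcal A_\theta$. The integral of $\lik$ over that set is therefore at most
\[
  (K+1)^Ne^{-(1-2\delta)(1+\theta)W_*x_n}+e^{-2x_n}.
\]
Choose $\delta$ so small that $(1-2\delta)(1+\theta)>(1+3\delta)(1+\delta)$. Dividing by the lower bound for $D_n(X)$ and adding $\Pz(\mathcal E_n^c)$ proves \eqref{eq:selection}.
\end{proof}

\section{Proofs for the critical intensity}
\label{app:critical}

\begin{proof}[Proof of Lemma~\ref{lem:sine}]
Among the frequencies with $\ell_k\ne0$, choose one, $k$, of greatest Euclidean length. Let $U$ be uniform on $\mathbb T^d$. Conditional expectation given $e_k(U)$ is the orthogonal projection onto the frequencies in $\mathbb Zk$. By the choice of $k$,
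\[
  \mathrm E\{s(U)\mid e_k(U)\}=\ell_k\sin(2\pi k^\top U).
\]
The variable $k^\top U$ is uniform modulo one, so Jensen's inequality gives $\int\phi(s)\ge\int\phi(\ell_ks_1)$. The function $v\mapsto\int\phi(vs_1)$ is even and convex, and hence nondecreasing in $|v|$. Since $|\ell_k|\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Let $s\in\mathcal S$ be nonzero and let $p\in\mathcal D$. Since $p\ge0$,
\[
  \norm{p-p_0-ts}_2\ge\int(-ts-p_0)_+=\int\max\{p_0,-ts\}-1.
\]
Use $p_0\le M$ in the middle expression and $p_0\ge m$ in the last one. Lemma~\ref{lem:sine}, applied to $-s$, gives
\begin{equation}
  \norm{p-p_0-ts}_2\ge\max\Bigl\{\int(ts_1-M)_+,\ \int\max\{m,ts_1\}-1\Bigr\}.
  \label{eq:gap}
\end{equation}
The right side is continuous in $t$. It is positive when $t>\min\{M,t_m\}$, that is, when $\beta_0<\bc$. It is therefore bounded away from zero on $\mathcal I_0$.

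It follows that $s=0$ in \eqref{eq:stability} whenever $\Delta$ is below a fixed positive constant, and then $\norm{p-p_0}_2\le C\Delta$. Proposition~\ref{prop:center} and $\Pz(\mathcal E_n^c)\le e^{-K}$ give the first bound in \eqref{eq:minimax}. Prior draws and the fallback density satisfy $\norm{p-p_0}_2^2\le2K+2M$. The expected second moment is thus at most $L^2\epsilon_n^2+CKe^{-K}$. Jensen's inequality gives the bound for the posterior mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
(a) Here $t<\min\{M,t_m\}$. The function $\mu\mapsto\int\max\{\mu,ts_1\}$ is continuous, less than one at $\mu=m$, and at least one at $\mu=1$. Choose $\mu\in(m,1]$ at which it equals one, and put
\[
  p_*=\max\{\mu,-ts_1\},\qquad q_*=p_*+ts_1=(\mu+ts_1)_+.
\]
Both are continuous densities, and $m<\mu\le p_*\le\max\{1,t\}<M$.

Let $x$ be a point with $u=ts_1(x)>0$. At the points $x$ and $-x$, the density $p_*$ takes the values $\mu$ and $\max\{\mu,u\}$, while $q_*$ takes the values $\mu+u$ and $(\mu-u)_+$. The two pairs have the same sum, and
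\[
  (\mu-u)_+<\mu\le\max\{\mu,u\}<\mu+u.
\]
Strict concavity gives $\int q_*^a<\int p_*^a$ for every $a\in(0,1)$. Hence $W(q_*)<W(p_*)$.

For small $\zeta>0$, the density $p_*+\zeta(1-q_*)$ still lies strictly between $m$ and $M$. Adding $ts_1$ to it gives $(1-\zeta)q_*+\zeta\ge\zeta$. Let $p_0$ be a Fej\'er mean of $p_*+\zeta(1-q_*)$, and put $p_1=p_0+ts_1$. The functional $W$ is continuous under uniform convergence. Taking $\zeta$ small and then the order of the Fej\'er mean large, we obtain
\[
  m<p_0<M,\qquad\min p_1>0,\qquad W(p_1)<W(p_0),
\]
with $\norm{p_0-p_*}_\infty$ as small as we wish. Theorem~\ref{thm:selection}(a), with any $R>\norm{p_0-1}_{\mathcal H^\alpha}$, proves (a).

(b) Now $t>1\ge\mu$, so $\norm{\max\{\mu,t|s_1|\}}_2<t$. Choose $\eta>0$ such that
\[
  \norm{\max\{\mu,t|s_1|\}}_2+2\eta<t.
\]
In particular, $2\eta<t-\mu$. We claim that
\begin{equation}
  \min(p_*+ts)\le-2\eta\qquad\text{for every }s\in\mathcal S\setminus\{0,s_1\}.
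  \label{eq:two-aliases}
\end{equation}
Suppose that $s\ne0$ and that $p_*+ts>-2\eta$ everywhere. Applying this at $x$ and at $-x$ gives $t|s|\le\max\{\mu,t|s_1|\}+2\eta$, so $\norm s_2<1$. By \eqref{eq:S-facts}, $s(x)=\sin(2\pi k^\top x)$ for some nonzero $k\in\mathbb Z^d$.

Unless $k=(1,0,\ldots,0)$, this function takes the value $-1$ at a point with $0\le x_1\le1/2$. Indeed, if some $k_j$ with $j\ge2$ is nonzero, vary $x_j$. If $|k_1|\ge2$, the interval $[0,1/2]$ contains a full period. If $k=(-1,0,\ldots,0)$, take $x_1=1/4$. At such a point, $p_*+ts=\mu-t<-2\eta$, which is a contradiction. This proves \eqref{eq:two-aliases}.

In part (a), arrange that $\norm{p_0-p_*}_\infty\le\eta$. Then $(\beta_0,p_0)$ is regular and $\mathcal A=\{p_0,p_1\}$. For small $\theta$, we have $\mathcal A_\theta=\{p_1\}$. By \eqref{eq:selection}, the expected second moment around $p_1$ is at most $L^2\epsilon_n^2+CKe^{-cK}$.

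(c) Here $t<\min p_0$, so each $q_N(x)=p_0(x)+t\sin2\pi Nx_1$ is a strictly positive alias. For continuous $f$ on $\mathbb T^d\times\mathbb T$, we have $\int f(x,Nx_1)\,\dd x\to\iint f(x,y)\,\dd y\,\dd x$ as $N\to\infty$. This is immediate for characters and extends by uniform approximation. For $a\in\{\gamma,1/2\}$, strict concavity therefore gives
\[
  \lim_{N\to\infty}\int q_N^a=\iint\{p_0(x)+t\sin2\pi y\}^a\,\dd y\,\dd x<\int p_0^a.
\]
Thus $W(q_N)<W(p_0)$ for some $N$, and Theorem~\ref{thm:selection}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summaries}]
(a) Let $p\in\mathcal D$ satisfy $m-\delta\le p\le M+\delta$, and put $f=p-p_0$. Then $f\le M-m+\delta$. Also $f_+\le p-m+\delta$ and $f_+\le M+\delta-p_0$, so
\[
  \int f_+\le\min\{1-m,M-1\}+\delta.
\]
Now $\norm{f-ts}_2$ is at least $\int(ts)_+-\int f_+$, and it is also at least $\int(ts-M+m-\delta)_+$. For nonzero $s\in\mathcal S$, Lemma~\ref{lem:sine} gives
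\[
  \norm{f-ts}_2\ge\max\Bigl\{\frac t\pi-\min\{1-m,M-1\},\ \int(ts_1-M+m)_+\Bigr\}-\delta.
\]
The maximum is continuous in $t$ and positive when $\beta_0<\bid$. For small $\delta$, the right side is therefore bounded away from zero on $\mathcal I_0$. With this bound in place of \eqref{eq:gap}, the proof of Theorem~\ref{thm:below} applies to the conditioned prior.

(b) Here $t<\min\{\pi(1-m),\pi(M-1),M-m\}$. The continuous functions $f_0=m+t(s_1)_-$ and $f_1=M-t(s_1)_+$ satisfy $f_0<f_1$ and $\int f_0<1<\int f_1$. A strict convex combination of them is a density. A Fej\'er mean of it of high order is a trigonometric polynomial density $p_0$ with $f_0<p_0<f_1$. Both $p_0$ and $p_1=p_0+ts_1$ lie strictly between $m$ and $M$, so both belong to $\mathcal P$ for large $R$.

By Proposition~\ref{prop:stability}, the totals modulo $\mathbb Z^d$ have the same law under $p_0$ and $p_1$. The average of the two risks of $\widetilde p_n$ is thus at least $\norm{p_0-p_1}_2^2/4=t^2/8=2\pi^2/\beta_0^2$. Almost surely, a total is zero exactly when it is zero modulo $\mathbb Z^d$. Hence $S_n(X)$ is a function of the reduced totals.
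\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mc}]
We argue as in \citet[Section~3]{Nguyen2026}. Given $X$ and a positive number of acceptances, each accepted draw has law $\post(\cdot\mid X)$. For measurable $f\ge0$, the conditional mean of the empirical integral of $f$ is therefore at most
\[
  \int f\,\dd\post+f(\underline\beta,1)\{1-D_n(X)\}^{N_n}.
\]
By Proposition~\ref{prop:center}, $\Ez\{1-D_n(X)\}^{N_n}\le2e^{-K}$. Take $f$ to be the relevant indicator or squared distance.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhatia(1997)]{Bhatia1997}
R.~Bhatia (1997). \emph{Matrix Analysis}. Springer, New York.

\bibitem[Bingham et~al.(1987)]{Bingham1987}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Castillo(2008)]{Castillo2008}
I.~Castillo (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics} 2, 1281--1299.

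\bibitem[Frazier et~al.(2015)]{Frazier2015}
D.~T. Frazier, G.~M. Martin, and C.~P. Robert (2015). On consistency of approximate Bayesian computation. arXiv:1508.05178.

\bibitem[Frazier et~al.(2018)]{Frazier2018}
D.~T. Frazier, G.~M. Martin, C.~P. Robert, and J.~Rousseau (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika} 105, 593--607.

\bibitem[Gin\'e and Nickl(2016)]{GineNickl2016}
E.~Gin\'e and R.~Nickl (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.

\bibitem[Hansen and Pedersen(2003)]{HansenPedersen2003}
F.~Hansen and G.~K. Pedersen (2003). Jensen's operator inequality. \emph{Bulletin of the London Mathematical Society} 35, 553--564.

\bibitem[Kennerland(2026)]{Kennerland2026}
E.~Kennerland (2026). Decompounding on compact symmetric spaces. arXiv:2604.15980.

\bibitem[Lifshits and Nazarov(2018)]{LifshitsNazarov2018}
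M.~Lifshits and A.~Nazarov (2018). $L_2$-small deviations for weighted stationary processes. \emph{Mathematika} 64, 387--405.

\bibitem[Nazarov and Petrova(2023)]{NazarovPetrova2023}
A.~Nazarov and Y.~Petrova (2023). $L_2$-small ball asymptotics for Gaussian random functions: a survey. \emph{Probability Surveys} 20, 608--663.

\bibitem[Nguyen(2026)]{Nguyen2026}
H.~D. Nguyen (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

\bibitem[Nickl and S\"ohl(2019)]{NicklSohl2019}
R.~Nickl and J.~S\"ohl (2019). Bernstein--von Mises theorems for statistical inverse problems II: compound Poisson processes. \emph{Electronic Journal of Statistics} 13, 3513--3571.

\bibitem[Runst and Sickel(1996)]{RunstSickel1996}
T.~Runst and W.~Sickel (1996). \emph{Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations}. De Gruyter, Berlin.

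\bibitem[Said et~al.(2010)]{Said2010}
S.~Said, C.~Lageman, N.~Le~Bihan, and J.~H. Manton (2010). Decompounding on compact Lie groups. \emph{IEEE Transactions on Information Theory} 56, 2766--2777.

\bibitem[Simon(1980)]{Simon1980}
B.~Simon (1980). The classical limit of quantum partition functions. \emph{Communications in Mathematical Physics} 71, 247--276.

\bibitem[Sisson et~al.(2018)]{Sisson2018}
S.~A. Sisson, Y.~Fan, and M.~A. Beaumont, editors (2018). \emph{Handbook of Approximate Bayesian Computation}. Chapman and Hall/CRC.

\bibitem[van Es et~al.(2007)]{VanEs2007}
B.~van Es, S.~Gugushvili, and P.~Spreij (2007). A kernel type nonparametric density estimator for decompounding. \emph{Bernoulli} 13, 672--694.

\bibitem[Visser(1945)]{Visser1945}
C.~Visser (1945). A simple proof of certain inequalities concerning polynomials. \emph{Indagationes Mathematicae} 7, 81--86.

\end{thebibliography}

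\end{document}
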